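# Limits of feature-based approaches to concentration inequalities with independent random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moucer, Taylor and Bach bound the tail of a sum of $n$ independent variables by the worst-case expectation of an upper function built from univariate features. We determine how close this can come to the optimal bound, for variables with a common bounded range, common moments and a fixed number of features.

We first prescribe the mean only, and consider a deviation $t$ of the empirical mean with $T/\sqrt n\le t\le 1/T$, where $T$ is a large constant. For $k\ge2$, every family of $k+1$ bounded features loses a factor of at least $1+ct^{1-1/k}$, even if it depends on $n$ and $t$. Monomials lose at most $1+Ct^{1-1/k}$.

We then prescribe $m\ge2$ nondegenerate moments and consider deviations of order $1/\sqrt n$. Polynomials of degree $k\ge m$ in each variable have an additive error of exact order $n^{-1/2+1/D}$, where $D=\max\{k+1,\lfloor 2(k+m+2)/3\rfloor\}$, multiplied by $(\log n)^{1/D}$ when $3$ divides $k+m+2$ and $k\le 2m-2$.

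## Introduction.

Many concentration inequalities are proved by placing a simple function above the indicator of an event and computing its expectation. A quadratic gives Chebyshev's inequality, and an exponential gives that of Hoeffding (1963). For linear moment problems, duality shows under mild conditions that this method loses nothing (Bertsimas and Popescu 2005, Lasserre 2008). Independence is a nonlinear constraint, and this paper measures the loss that it causes.

Let $\mathcal X=[a,b]$ with $a<0<b$, and fix moments $\mu_1=0,\mu_2,\dots,\mu_m$. A product law $P=p_1\otimes\cdots\otimes p_n$ on $\mathcal X^n$ is *admissible* if every $p_i$ has these first $m$ moments. Write $S=x_1+\cdots+x_n$, $s=nt$ and $F=\mathbf 1_{S\ge s}$. The optimal concentration inequality is
$$\rho_n(t)=\sup_{P\text{ admissible}}P(S\ge nt).\tag{1}$$

Moucer et al. (2024) approach (1) through several families of upper functions. The most general one starts from features $\phi=(\phi_0,\dots,\phi_k)$ on $\mathcal X$. With $\mathcal H_\phi$ the linear span of the products $\phi_{j_1}(x_1)\cdots\phi_{j_n}(x_n)$, it gives
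$$\rho_n^\phi(t)=\inf_{H\in\mathcal H_\phi,\ H\ge F}\ \sup_{P\text{ admissible}}\mathbb E_P[H],\tag{2}$$
where $\inf\emptyset=+\infty$. For the features $1,x,\dots,x^k$, we write $\mathcal H_k$ and $\rho_n^{(k)}$. Their separable, variational and linear bounds are all at least $\rho_n^{(m)}$. So are their polynomial bounds of degree at most $m$ and the associated semidefinite approximations. For two variables and quadratic features, they give a relaxation of (2) and leave its distance to (1) open.

Much is known about $\rho_n$ itself. Talagrand (1995) identified the factor missing from Hoeffding's bound, and Bentkus (2004) compared $\rho_n$ with binomial tails. Exponential tilting gives finer expansions for small deviations (Petrov 1975, Fan et al. 2015). These results do not say what a given space of upper functions can certify.

Two lines of work are closer to that question. Benjamini et al. (2012) and Diakonikolas et al. (2010) study polynomial upper functions of bounded *total* degree on the Boolean cube. Problem (2) has no such restriction, and on the Boolean cube two features already represent every function. The second line concerns strongly multiplicative systems, whose mixed moments factorize up to order two in each variable. They correspond to the dual of (2) for $m=k=2$. Révész (1965) proved a central limit theorem for them, and Paditz and Šarachmetov (1988) and Fukuyama (1991) gave convergence rates for such systems. We know of no earlier lower bound on the error of (2) that holds for arbitrary features.

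**Research questions and assumptions.** How accurate is (2) for large $n$, and can better features improve it? We allow any bounded real Borel features, possibly depending on $n$ and $t$, with $k\ge\max\{m,2\}$ fixed. We assume that $\mu$ is nondegenerate, meaning that it lies in the interior of the convex hull of $\{(x,\dots,x^m):x\in\mathcal X\}$. If $m\ge2$, we normalize $\mu_2=1$.

Positive constants $c,C$ may change from line to line. They depend only on $a,b,\mu,k$ and on the parameters $\tau,\tau_0$ where these appear. The same holds for $O(\cdot)$, $\asymp$ and the meaning of "large $n$". We write $K(y)=1/(1+y^2)$ and $(j)_l=j(j-1)\cdots(j-l+1)$.

We use the Berry–Esseen theorem in the following form (Petrov 1975, Chapter V). Let $Y$ be a sum of independent $\mathcal X$-valued variables with variance $\Sigma^2$, and let $Y'$ be Gaussian with the same mean and variance. Then $|\mathbb Ef(Y)-\mathbb Ef(Y')|$ is at most $C/\Sigma$ times the total variation of $f$. In particular,
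$$\mathbb E\,K\big((Y-y)/W\big)\le CW/\Sigma\qquad(y\in\mathbb R,\ W\ge1).\tag{3}$$

**Contributions.**

1. In Hoeffding's setting $m=1$, the smallest relative error achievable with $k+1$ features has order $t^{1-1/k}$, uniformly for $T/\sqrt n\le t\le1/T$ (Theorem 1). Monomials attain this order. The range includes small fixed deviations, for which the error does not vanish as $n\to\infty$.
2. For $2\le m\le k$ and $t=\tau/\sqrt n$ with $\tau$ fixed, we find the exact order of $\rho_n^{(k)}-\rho_n$, including logarithms (Theorem 2). For $k\ge2m-1$, no other features give a better order.

**Outline of the paper.** Section 1 constructs perturbations of admissible laws that no element of $\mathcal H_\phi$ can detect. Section 2 applies them to Hoeffding's setting and builds a matching polynomial. Section 3 treats higher moments. Three analytic lemmas are proved in the appendices.

## 1. A lower bound based on complex product measures.

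Suppose that $e^{\mathrm i\xi x}\delta(x)$ is orthogonal to all features. Then, for any integrable function $q$,
$$e^{\mathrm i\xi S}\sum_{i=1}^n\delta(x_i)\prod_{l\ne i}q(x_l)\quad\text{is orthogonal to }\mathcal H_\phi,\tag{4}$$
as one sees by integrating the $i$-th term in $x_i$. Orthogonality always refers to Lebesgue measure.

The sum in (4) is the derivative of $q^{\otimes n}$ in the direction $\delta$. We average it over $q$ and integrate by parts to dominate it by a mixture of admissible laws. Unprescribed moments can vary along the real axis. Prescribed moments cannot, but they can vary by $n^{-1/2}$ along the imaginary axis at a bounded cost.

### 1.1. Averaging over perturbed laws.

Since $\mu$ is nondegenerate, it is the moment vector of a density $p$ on $\mathcal X$ that is the exponential of a polynomial (Wainwright and Jordan 2008, Theorem 3.3). Fix an integer $d\ge k+1$ depending only on $m$ and $k$. Let $\psi_0,\dots,\psi_d$ be real polynomials with $\int x^l\psi_j=\mathbf 1_{l=j}$ for $0\le l\le d$. Expanding the exponential gives
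$$(\mathrm i\xi)^{l-j}\int x^le^{\mathrm i\xi x}\psi_j(x)\,dx=\frac{(j)_l}{j!}+O(|\xi|)\qquad(0\le j,l\le d,\ 0<|\xi|\le1).\tag{5}$$
Let $\psi_{d+1},\psi_{d+2}$ be any two real functions of $C^1$ norm at most one that are orthogonal to the polynomials of degree at most $d$. All estimates below are uniform in this choice.

Set $\varepsilon_0=1/n$, $\varepsilon_j=n^{-1/2}$ for $1\le j\le m$, and $\varepsilon_j=1$ for $j>m$. For $\theta\in\mathbb C^{d+3}$, define
$$q_\theta=p+\sum_{j=0}^{d+2}\varepsilon_j\theta_j\psi_j,\qquad Q_\theta(x)=\prod_{i=1}^nq_\theta(x_i).$$
For $\delta=\sum_j\delta_j\psi_j$ and $q=q_\theta$, the sum in (4) is
$$\partial_\delta Q=\sum_j(\delta_j/\varepsilon_j)\,\partial_jQ,\qquad\text{where }\partial_j=\partial/\partial\theta_j.\tag{6}$$

Let $\kappa=(\kappa_j)_{j>m}$ range over a fixed real cube around $0$, small enough that $p_\kappa=p+\sum_{j>m}\kappa_j\psi_j\ge p/2$. Each $p_\kappa^{\otimes n}$ is admissible. We write $\bar P$ for their uniform mixture, and also for its density.

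Draw $\kappa$ from a fixed smooth density supported inside the cube. Independently, draw $\eta\sim\mathcal N(0,\sigma^2I_m)$, where $\sigma>0$ is a sufficiently small constant. We write $\langle\cdot\rangle_{\alpha,h}$ for the expectation at
$$\theta_0=\alpha,\qquad\theta_j=\mathrm i\eta_j+h\mathbf 1_{j=\ell}\quad(1\le j\le m),\qquad\theta_j=\kappa_j\quad(j>m).$$
Here $\alpha\in\mathbb C$, $|\alpha|\le1$ and $0\le h\le\log n$. The shift $h$ acts on one index $\ell\in\{2,\dots,m\}$, and is zero except in Section 3.3.

**Lemma 1.** *For large $n$, pointwise on $\mathcal X^n$,*
$$|\langle Q\rangle_{\alpha,h}|+\sum_j|\langle\partial_jQ\rangle_{\alpha,h}|\le Ce^{h^2/\sigma^2}\bar P,\qquad\operatorname{Re}\langle Q\rangle_{0,h}\ge-Cn^{-1/2}e^{h^2/\sigma^2}\bar P.$$

**Proof.** See Appendix A.1. ∎

**Lemma 2.** *Let $|s|\le\tau_0\sqrt n$, $n^{-2/5}\le|\xi|\le1$, and $|\delta_j|\le C|\delta_0||\xi|^{-\min\{j,d\}}$ for all $j$. Then, uniformly as $n\to\infty$,*
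$$\int_{S\ge s}e^{\mathrm i\xi(S-s)}\langle\partial_\delta Q\rangle_{\alpha,h}\,dx=\frac{\mathrm i\,n\delta_0\,e^\alpha}{\xi\sqrt n}\big(g(s/\sqrt n)+o(1)\big),$$
*where $g$ is a fixed positive continuous function.*

**Proof.** See Appendix A.2. ∎

### 1.2. A barrier for arbitrary features.

It remains to find a frequency $\xi$ and a direction $\delta$ that the features miss. A dimension count provides them.

**Proposition 1.** *Let $D_0=\max\{k+1,2m\}$ and $\tau_0>0$. For large $n$ and every $\phi$, there is a mixture $\bar P$ of admissible laws such that*
$$\mathbb E_{\bar P}|H-\mathbf 1_{S\ge s}|\ge c\,n^{-1/2+1/D_0}\qquad\text{for all }H\in\mathcal H_\phi\text{ and }|s|\le\tau_0\sqrt n.$$

**Proof.** Take $d=k+1$ and $\xi_1=n^{-1/D_0}$. Since there are $k+1$ features, some function
$$f=\sum_{j=0}^df_j\xi_1^{-j}\psi_j,\qquad f_j\in\mathbb R,\quad\max_j|f_j|=1,$$
is orthogonal to all of them. For $\xi\in[\xi_1,2\xi_1]$, put $\delta=e^{-\mathrm i\xi x}f/n$, and $\delta_l=\int x^l\delta$ for $l\le d$. By (5),
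$$|\delta_l|\le C\xi^{-l}/n,\qquad n\delta_0=\sum_{j=0}^d\frac{f_j}{j!}\Big(\frac{-\mathrm i\xi}{\xi_1}\Big)^j+O(\xi).$$
All norms on polynomials of degree at most $d$ are equivalent, so we can choose $\xi$ with $|n\delta_0|\ge c$.

The remainder $\delta-\sum_{l\le d}\delta_l\psi_l$ is orthogonal to polynomials of degree at most $d$, and has $C^1$ norm $O(\xi^{-d}/n)$. Separating its real and imaginary parts, we write it as $\delta_{d+1}\psi_{d+1}+\delta_{d+2}\psi_{d+2}$ with coefficients $O(\xi^{-d}/n)$. This defines $\psi_{d+1}$ and $\psi_{d+2}$, and hence $\bar P$.

Since $2m\le D_0$ and $d\le D_0$, all coefficients $\delta_j/\varepsilon_j$ in (6) are bounded. By Lemma 1, the function $\nu=e^{\mathrm i\xi(S-s)}\langle\partial_\delta Q\rangle_{0,0}$ satisfies $|\nu|\le C\bar P$. By (4), it is orthogonal to $\mathcal H_\phi$. As $D_0\ge3$, Lemma 2 applies and gives
$$\frac c{\xi\sqrt n}\le\Big|\int\mathbf 1_{S\ge s}\,\nu\Big|=\Big|\int(H-\mathbf 1_{S\ge s})\,\nu\Big|\le C\,\mathbb E_{\bar P}|H-\mathbf 1_{S\ge s}|.\tag{7}$$
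This proves the claim. ∎

The proposition concerns laws with a density. In Hoeffding's setting such laws have a suboptimal variance, so we will use them on only some of the variables.

## 2. The accuracy of features in Hoeffding's setting.

Throughout this section, $m=1$.

**Theorem 1.** *Let $k\ge2$. There are $c,C,T>0$, depending only on $a,b,k$, such that whenever $T/\sqrt n\le t\le1/T$,*
$$\rho_n^\phi(t)\ge\big(1+ct^{1-1/k}\big)\rho_n(t)\quad\text{for every family }\phi\text{ of }k+1\text{ features},$$
$$\rho_n^{(k)}(t)\le\big(1+Ct^{1-1/k}\big)\rho_n(t).$$

The proof occupies Sections 2.1 to 2.3. We choose $T$ last, and no other constant depends on it.

### 2.1. The cost of leaving the endpoints.

Let $p_*$ be the centered law on $\{a,b\}$, with moment-generating function $M$. Define $\lambda\asymp t$ by $M'(\lambda)=tM(\lambda)$. The Chernoff bound is $\Gamma=M(\lambda)^ne^{-\lambda s}$. With $\Sigma^2=n(\log M)''(\lambda)\asymp n$ and $Y\sim\mathcal N(0,\Sigma^2)$, set
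$$\bar\rho=\Gamma\,\mathbb E[e^{-\lambda Y}\mathbf 1_{Y\ge0}]\asymp\frac{\Gamma}{t\sqrt n}.$$
We measure the distance to the endpoints by
$$v(x)=(x-a)(b-x),\qquad V=\sum_iv(x_i),\qquad\bar V=\mathbb E_PV,$$
and we abbreviate $E=e^{\lambda(S-s)}$. The next lemma is Cramér's tilting argument, with the dependence on $\bar V$ made explicit.

**Lemma 3.** *Every admissible $P$ satisfies $\mathbb E_P[E]\le\Gamma e^{-ct^2\bar V}$. There is $c_0>0$ such that, if $\bar V\le c_0n$,*
$$1-Ct-Ct^2\bar V\le P(S\ge s)/\bar\rho\le(1+Ct)e^{-ct^2\bar V},\tag{8}$$
$$\mathbb E_P\Big[E\,K\Big(\frac{S-s}{(1+V)^{1/(k+1)}}\Big)\Big]\le C\bar\rho\,t\,(1+\bar V)^{1/(k+1)}e^{-ct^2\bar V}.\tag{9}$$
*Moreover, $\rho_n(t)=(1+O(t))\bar\rho$.*

**Proof.** The chord of a $C^2$ function $f$ on $[a,b]$ exceeds $f(x)$ by $\frac12f''(x')v(x)$ for some $x'\in\mathcal X$. Under any centered law, the chord has expectation $\mathbb E_{p_*}f$. Apply this to $e^{\lambda x}$, $xe^{\lambda x}$ and $x^2e^{\lambda x}$. We obtain
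$$\Gamma e^{-Ct^2\bar V}\le\mathbb E_P[E]\le\Gamma e^{-ct^2\bar V}.$$
We also find that, under the tilted product law $\tilde P\propto e^{\lambda S}P$, the sum $S$ has mean $s+O(t\bar V)$ and variance $\Sigma^2+O(\bar V)$.

If $\bar V\le c_0n$ with $c_0$ small, this variance is at least $\Sigma^2/2$. The corresponding Gaussian density then differs uniformly from that of $\mathcal N(s,\Sigma^2)$ by $O(t\bar V/n+\bar V/n^{3/2})$. The function $e^{-\lambda y}\mathbf 1_{y\ge0}$ has variation $2$ and integral $1/\lambda$. By Berry–Esseen and $n^{-1/2}\le t/T$,
$$\mathbb E_{\tilde P}[F/E]=\frac{\bar\rho}\Gamma+O\Big(\frac1{\sqrt n}+\frac{\bar V}n\Big)=\frac{\bar\rho}\Gamma\Big(1+O\Big(t+\frac{t^2\bar V}T\Big)\Big).$$
Multiplying by $\mathbb E_P[E]$ gives (8) for large $T$.

For (9), put $W=(1+\bar V)^{1/(k+1)}$. The kernel in (9) is at most $\big(1+V/(1+\bar V)\big)K((S-s)/W)$. Conditioning on $x_i$ and using (3) gives
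$$\mathbb E_{\tilde P}\big[v(x_i)K((S-s)/W)\big]\le C\,\mathbb E_P[v(x_i)]\,W/\sqrt n.$$
The kernel in (9) therefore has tilted expectation $O(W/\sqrt n)$, which proves (9).

Finally, if $\bar V>c_0n$, then
$$P(S\ge s)\le\mathbb E_P[E]\le C\bar\rho\,t\sqrt n\,e^{-ct^2n}.\tag{10}$$
This is an arbitrarily small multiple of $\bar\rho$ for large $T$. Together with (8), which applies to $p_*^{\otimes n}$ with $\bar V=0$, it gives the last claim. ∎

**Remark 1.** Suppose that $s$ is a sum of $n$ endpoints, a fraction $\beta$ of which equal $b$. If $\prod_iu_i(x_i)\ge F$ with $u_i\ge0$, the geometric mean over the corresponding vertices gives $\prod_iu_i(a)^{1-\beta}u_i(b)^\beta\ge1$. The weighted arithmetic-geometric mean inequality then gives $\prod_i\mathbb E_{p_*}u_i\ge\Gamma$. At these thresholds, the variational bound of Moucer et al. (2024) thus loses a factor of order $t\sqrt n$. By Theorem 1, quadratic features reduce this factor to $1+O(\sqrt t)$.

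### 2.2. The lower bound.

Let $N=\lfloor c_1t^{-(k+1)/k}\rfloor$, where $c_1$ is a small constant. For large $T$, the integer $N$ is large, while $t^2N$ and $N/n$ are small. Let $\bar P$ be given by Proposition 1 for $N$ variables and $\tau_0=1$, so that $D_0=k+1$. Set
$$P'=\bar P\otimes p_*^{\otimes(n-N)}.$$
This is a mixture of admissible laws with $\bar V\le CN$. Hence (8) gives $P'(S\ge s)\ge\bar\rho(1-Ct-Ct^2N)$.

Let $S''$ be the sum of the last $n-N$ variables. After tilting by $\lambda$, it has mean $s-Nt$ and variance of order $n$. Since $t\sqrt N\le1$ and $N$ is large, Berry–Esseen yields
$$P'(|S''-s|\le\sqrt N)\ge c\,M(\lambda)^{n-N}e^{-\lambda s-\lambda\sqrt N}\sqrt{N/n}\ge c\bar\rho\,t\sqrt N.$$

Now let $H\in\mathcal H_\phi$ satisfy $H\ge F$. Freezing the last $n-N$ variables leaves a function of $N$ variables built from the same features. On the event $|S''-s|\le\sqrt N$, Proposition 1 bounds the conditional expectation of $H-F$ below by $cN^{-1/2+1/(k+1)}$. Elsewhere it is nonnegative. Therefore
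$$\mathbb E_{P'}H\ge\bar\rho\big(1+ctN^{1/(k+1)}-Ct^2N-Ct\big)\ge\bar\rho\Big(1+\big(c\,c_1^{1/(k+1)}-Cc_1\big)t^{1-1/k}-Ct\Big).$$
Choose $c_1$ so that the coefficient of $t^{1-1/k}$ is positive, and then take $T$ large. Since $\sup_P\mathbb E_PH\ge\mathbb E_{P'}H$ and $\rho_n\le(1+Ct)\bar\rho$, the first part of Theorem 1 follows. ∎

### 2.3. A matching polynomial upper function.

We majorize $F$ by a superposition of low-frequency exponentials, in the spirit of Beurling and Selberg (see Graham and Vaaler 1981). We then replace each exponential by a product of univariate polynomials, an idea that goes back to Salem and Zygmund (1947) and McLeish (1974). The next lemma shows that the replacement error is localized near the threshold.

**Lemma 4.** *Let $0<\gamma\le1$, and write $\zeta=\gamma+\mathrm iz$. There is a continuous $L:[-1,1]\to\mathbb C$ such that $B(y)=\operatorname{Re}\int_{-1}^1L(z)e^{\zeta y}dz$ satisfies*
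$$e^{\gamma y}K(y)\le B(y)-\mathbf 1_{y\ge0}\le Ce^{\gamma y}K(y).\tag{11}$$
*If $R$ is holomorphic on the disc $|\zeta|<2$, with $R(0)=0$ and supremum norm $\|R\|$, then*
$$\Big|\operatorname{Re}\int_{-1}^1L(z)e^{\zeta y+R(\zeta)}dz-B(y)\Big|\le C\big(e^{\|R\|}-1\big)e^{\gamma y}K(y).\tag{12}$$
*The constant $C$ is absolute.*

**Proof.** See Appendix B. ∎

**One approximation for each scale of $V$.** Let $A\ge1$ be a large constant, and set
$$N_j=2^j\max\{1,2\max v\},\qquad W_j=AN_j^{1/(k+1)},\qquad G_j=\prod_i\big(1-v(x_i)/N_j\big),\qquad G_{-1}=0.$$
Let $J$ be the largest index with $\lambda W_J\le1$. For $0\le j\le J$, take $L_j$ and $B_j$ from Lemma 4 with $\gamma=\lambda W_j$. Write $y_j=(S-s)/W_j$ and $K_j=K(y_j)$, so that $e^{\gamma y_j}=E$.

For $l\in\{j-1,j\}$ with $l\ge0$, let $u_\zeta$ be the polynomial of degree at most $k$ that interpolates
$$x\mapsto e^{\zeta x/W_j}\big(1-v(x)/N_l\big)$$
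at $k+1$ equally spaced points, including $a$ and $b$. For $|\zeta|<2$, this function is bounded away from zero. Its derivative of order $k+1$ is $O(W_j^{-k-1}+N_j^{-1}W_j^{1-k})=O(1/(AN_j))$. The interpolation error is thus $O(v(x)/(AN_j))$, and it vanishes at $\zeta=0$ because $k\ge2$. Consequently,
$$\prod_iu_\zeta(x_i)=G_l\,e^{\zeta S/W_j+R(\zeta)},\qquad R(0)=0,\quad\|R\|\le\frac{CV}{AN_j}.$$
Define $H_{0,-1}=0$ and
$$H_{j,l}=\operatorname{Re}\int_{-1}^1L_j(z)e^{-\zeta s/W_j}\prod_iu_\zeta(x_i)\,dz\in\mathcal H_k.$$
By (12) and $G_l\le e^{-V/N_j}$, for large $A$,
$$|H_{j,l}-G_lB_j(y_j)|\le\frac CA\,\frac V{N_j}\,e^{-V/(2N_j)}\,EK_j.\tag{13}$$

**Summing over scales.** Put $H_0=\sum_{j=0}^J(H_{j,j}-H_{j,j-1})$ and $\Delta_j=G_j-G_{j-1}\ge0$. Let $j_*$ be the first index with $N_{j_*}\ge V$, or $j_*=J$ if $V>N_J$.

For $j\le j_*$, we have $K_j\le K_{j_*}$. For $j>j_*$, we have
$$K_j\le2^{2(j-j_*)/3}K_{j_*},\qquad V/N_j\le2^{j_*-j},\qquad\Delta_j\le2V/N_j.$$
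Also, $\sum_j(V/N_j)e^{-V/(2N_j)}\le C$. It follows that $\sum_j\Delta_jK_j\le CK_{j_*}$, and that the errors (13) sum to at most $(C/A)EK_{j_*}$. Fix $A$ so that this is at most $EK_{j_*}/10$. Since $\sum_j\Delta_j=G_J$, inequality (11) gives
$$|H_0-G_JF|\le CEK_{j_*},\qquad W_{j_*}\le\min\big\{1/\lambda,\ C(1+V)^{1/(k+1)}\big\}.\tag{14}$$

If $V\le N_J$, then $\Delta_{j_*}\ge1/10$. Indeed, $G_{j_*}\ge e^{-2}$, and if $j_*\ge1$, then also $G_{j_*}\le e^{-1/2}$ and $G_{j_*-1}\le G_{j_*}^2$. The lower bound in (11) therefore absorbs all the errors:
$$H_0\ge G_JF\ge(1-V/N_J)F\qquad\text{when }V\le N_J.\tag{15}$$

**A correction for large $V$.** Given $x$, let $S'$ be a sum of independent $\{a,b\}$-valued variables with means $x_1,\dots,x_n$. Their variances are $v(x_i)$. The function
$$H_1(x)=t\,\mathbb E\big[e^{\lambda(S'-s)}K(\lambda(S'-s))\big]$$
is nonnegative and multilinear. Under any admissible $P$, the rounded variables have law $p_*^{\otimes n}$. Tilting and (3) give $\mathbb E_PH_1\le Ct\bar\rho$.

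For fixed $x$, we have $\mathbb Ee^{\lambda(S'-S)}\ge e^{ct^2V}$. After tilting, $S'-S$ has mean $O(tV)$ and variance $O(V)$. By $K(y+y')\ge K(y)K(y')/2$ and Jensen's inequality,
$$H_1\ge\frac t2\,\frac{e^{ct^2V}}{1+Ct^2V+Ct^4V^2}\,EK(\lambda(S-s)).$$
Both $F$ and $|H_0|$ are at most $CEK(\lambda(S-s))$, by (14) and because $e^yK(y)\ge1$ for $y\ge0$. Hence $H_0+H_1\ge F$ whenever $V\ge V_1=Ct^{-2}\log(1/t)$, for a large enough $C$.

Since $N_J\asymp t^{-k-1}$, we have $V_1/N_J=O(t\log(1/t))$. Together with (15), this shows that
$$H=\frac{H_0+H_1}{1-V_1/N_J}\in\mathcal H_k$$
majorizes $F$ everywhere.

**The worst-case expectation.** If $\bar V\le c_0n$, then (8), (9) and (14) give
$$\mathbb E_PH_0\le\bar\rho\exp\big(Ct(1+\bar V)^{1/(k+1)}-ct^2\bar V\big)\le\bar\rho\big(1+Ct^{1-1/k}\big),$$
where the last step maximizes over $\bar V\ge0$. If $\bar V>c_0n$, then $H_0\le CE$ and (10) give $\mathbb E_PH_0\le\bar\rho$. Passing from $H_0$ to $H$, and from $\bar\rho$ to $\rho_n$, adds a relative error $O(t\log(1/t))=O(t^{1-1/k})$. This completes the proof of Theorem 1. ∎

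Both parts of the theorem come from the same balance. Moving $N$ variables away from the endpoints reduces the tail by a fraction of order $t^2N$. It also blurs the threshold, as seen by the features, over a distance $N^{1/(k+1)}$.

## 3. Higher-order moments.

We now take $2\le m\le k$ and $t=\tau/\sqrt n$, with $\tau\in\mathbb R$ fixed. The case $m=2$ is Bernstein's setting. Since the variance is prescribed, Berry–Esseen gives
$$P(S\ge s)=\rho_n(t)+O(n^{-1/2})\qquad\text{for every admissible }P.\tag{16}$$
Define
$$\ell=\min\Big\{m+1,\Big\lceil\frac{k+m+2}3\Big\rceil\Big\},\qquad D=k+m+2-\ell=\max\Big\{k+1,\Big\lfloor\frac{2(k+m+2)}3\Big\rfloor\Big\}.$$
We always have $\ell\ge2$ and $2\ell-2\le D$. If $\ell\le m$, then also $D\le2\ell$. Call $(m,k)$ *critical* if $\ell\le m$ and $D=2\ell$. Equivalently, $3$ divides $k+m+2$ and $k\le2m-2$. Set
$$w_n=\begin{cases}(n\log n)^{1/D}&\text{if }(m,k)\text{ is critical},\\ n^{1/D}&\text{otherwise.}\end{cases}$$

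**Theorem 2.** *Let $2\le m\le k$, fix $\tau\in\mathbb R$, and let $t=\tau/\sqrt n$. For large $n$,*
$$c\,\frac{w_n}{\sqrt n}\le\rho_n^{(k)}(t)-\rho_n(t)\le C\,\frac{w_n}{\sqrt n}.$$
*Moreover, every family of $k+1$ features satisfies $\rho_n^\phi(t)-\rho_n(t)\ge c\,n^{-1/2+1/\max\{k+1,2m\}}$. In particular, monomials have the optimal order when $k\ge2m-1$.*

The first values of $w_n/\sqrt n$ are as follows.

| | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|
| $m=2$ | $n^{-1/4}(\log n)^{1/4}$ | $n^{-1/4}$ | $n^{-3/10}$ | $n^{-1/3}$ |
| $m=3$ | | $n^{-3/10}$ | $n^{-1/3}(\log n)^{1/6}$ | $n^{-1/3}$ |
| $m=4$ | | | $n^{-1/3}$ | $n^{-5/14}$ |

The statement on arbitrary features follows from Proposition 1 and (16). We now prove the two bounds for monomials.

### 3.1. Improving on the Taylor polynomial.

When we approximate $e^{\zeta x}$, an error in a prescribed power $x^j$ of the exponent costs only the fluctuation of $\sum_ix_i^j$, which has order $\sqrt n$. An error in an unprescribed power costs order $n$. It therefore pays to create errors of the first kind in order to cancel those of the second.

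**Lemma 5.** *There are a polynomial $u$ of degree at most $k$ and real numbers $c_\ell,\dots,c_m$ such that, near $0$,*
$$u(z)=\exp\Big(z+\sum_{j=\ell}^mc_jz^j+O(z^D)\Big).$$

**Proof.** If $\ell=m+1$, then $D=k+1$ and the Taylor polynomial of $e^z$ works.

Otherwise, consider $e^z(1+\sum_jc_jz^j)$. Its coefficient of $z^r$ is $(1+\sum_jc_j(r)_j)/r!$. We ask that it vanish for $k<r<D$, which gives $m+1-\ell$ equations in as many unknowns. Since $(r)_j=(r)_\ell(r-\ell)_{j-\ell}$ and $(r)_\ell\ne0$, this is a polynomial interpolation problem, and it has a solution. Let $u$ be the truncation of the series at degree $k$. Taking logarithms proves the claim, because $2\ell\ge D$. ∎

**Proof of the upper bound in Theorem 2.** Let $W=Aw_n$ with $A\ge1$ a large constant, and define
$$Z=\max_{1\le j\le m}\frac{|\sum_i(x_i^j-\mu_j)|}{\sqrt{n\log n}}.$$
By Lemma 5, for $|\zeta|<2$,
$$U_\zeta:=\exp\Big(-n\sum_{j=\ell}^mc_j\mu_j(\zeta/W)^j\Big)\prod_iu(\zeta x_i/W)=e^{\zeta S/W+R(\zeta)},$$
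with $R(0)=0$ and $\|R\|\le C(1+Z)/A$. Here we used $n\le w_n^D$ and, when $\ell\le m$, $\sqrt{n\log n}\le Cw_n^\ell$.

Apply Lemma 4 with $\gamma=1/n$ and $y=(S-s)/W$, so that $e^{\gamma y}\le2$ on $\mathcal X^n$ for large $n$. Define two elements of $\mathcal H_k$:
$$H_0=\operatorname{Re}\int_{-1}^1L(z)e^{-\zeta s/W}U_\zeta\,dz,\qquad H_1=\frac1n\sum_{j=1}^m\sum_{\pm}\prod_i\Big(1\pm\sqrt{\tfrac{\log n}n}\,(x_i^j-\mu_j)\Big).$$
Every admissible $P$ gives $\mathbb E_PH_1=2m/n$. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives $H_1\ge n^{Z-C_1}$, for a constant $C_1$ independent of $A$.

Choose $A$ so large that $\|R\|\le1+Z$, and that the factor $C(e^{\|R\|}-1)$ in (12) is at most one when $Z\le2C_1+2$. For larger $Z$ and large $n$, we have
$$|H_0-B(y)|\le Ce^{1+Z}\le n^{Z/2}\le H_1.$$
In both cases, (11) yields
$$F\le H_0+H_1\le F+CK(y)+2H_1.$$
Taking expectations and using (3) gives $\rho_n^{(k)}\le\rho_n+Cw_n/\sqrt n$. ∎

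### 3.2. Directions that monomials cannot detect.

For monomials, the direction $\delta$ of Section 1 can be chosen to avoid the highest prescribed moments. From now on, $\psi_{d+1}=\psi_{d+2}=0$.

**Lemma 6.** *Let $1\le r\le m$, $d=k+m+1-r$, and $I=\{0,\dots,r\}\cup\{m+1,\dots,d\}$. There are nonzero real numbers $(\beta_j)_{j\in I}$ and, for small $\xi\ne0$, continuous functions $\beta_j(\xi)=\beta_j+O(|\xi|)$ with $\beta_r(\xi)=1$, such that*
$$\delta^\xi=\sum_{j\in I}\beta_j(\xi)(\mathrm i\xi)^{-j}\psi_j\quad\text{satisfies}\quad\int x^le^{\mathrm i\xi x}\delta^\xi\,dx=0\quad\text{for }0\le l\le k.$$

**Proof.** By (5), these are $k+1$ equations in $|I|=k+2$ unknowns, with matrix $(j)_l/j!+O(|\xi|)$. Every maximal minor of the limiting matrix is a nonzero multiple of a Vandermonde determinant. Cramer's rule gives the claim. ∎

**Proof of the lower bound in Theorem 2, noncritical case.** Take $r=\ell-1$, so that $d=D$. Let $\xi=n^{-1/D}$ and $\delta=\delta^\xi/n$. Then $|n\delta_0|\asymp1$. Every $\delta_j/\varepsilon_j$ is bounded, because $2r\le D$ and $d=D$. The argument leading to (7) gives $\mathbb E_{\bar P}[H-F]\ge c\,n^{-1/2+1/D}$ for all $H\in\mathcal H_k$ with $H\ge F$. We conclude with (16). ∎

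### 3.3. The logarithm in the critical case.

To gain the logarithm, we shift the moment of order $\ell$ by a multiple of $\sqrt{\log n/n}$. Lemma 1 then no longer bounds the perturbation by $C\bar P$ in absolute value. We will bound it from below, which suffices because $H-F\ge0$.

**Proof of the lower bound in Theorem 2, critical case.** Apply Lemma 6 with $r=\ell$, so that $d=2\ell-1$. Set
$$\varrho=1/D^2,\qquad h=\sigma\sqrt{\varrho\log n},\qquad W=(h\sqrt n)^{1/\ell}\asymp w_n.$$
Then $e^{h^2/\sigma^2}=n^\varrho$. For $n^{-\varrho}\le|z|\le z_0$, put $\xi=z/W$ and $\delta=hn^{-1/2}(\mathrm i\xi)^\ell\delta^\xi$. Two of the coefficients in (6) are
$$\delta_\ell/\varepsilon_\ell=h,\qquad\delta_0/\varepsilon_0=\beta_0(\xi)(\mathrm iz)^\ell=:\alpha_z.$$
Fix $z_0\in(0,1]$ small enough that $|\alpha_z|\le1$. The other nonzero coefficients are $O(h/W)$ for $1\le j<\ell$, and $O(h^2|z|^{1-\ell}/W)$ for $j>m$. They are all $O(n^{-\varrho})$, since $\varrho\ell=1/(2D)$.

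Define
$$N_z=\int_0^1\langle\partial_\delta Q\rangle_{(\vartheta-1)\alpha_z,\ \vartheta h}\,d\vartheta.$$
The two main terms of the integrand form the derivative in $\vartheta$ of $\langle Q\rangle_{(\vartheta-1)\alpha_z,\vartheta h}$. By Lemma 1, the other terms are $O(\bar P)$, and so is $\langle Q\rangle_{-\alpha_z,0}$. Therefore
$$N_z=\langle Q\rangle_{0,h}+O(\bar P).$$

For a constant $y_0$ chosen below, let
$$\nu=\operatorname{Re}\int_{n^{-\varrho}\le|z|\le z_0}\Big(1-\frac{|z|}{z_0}\Big)e^{\mathrm iz((S-s)/W-y_0)}N_z\,dz.$$
By (4), $\nu$ is orthogonal to $\mathcal H_k$. Replace $N_z$ by $\langle Q\rangle_{0,h}$, and extend the integral to $[-z_0,z_0]$. By Lemma 1, this changes $\nu$ by $O(\bar P)$. The result is $\operatorname{Re}\langle Q\rangle_{0,h}$ times a Fejér kernel, which is bounded and nonnegative. The second part of Lemma 1 now gives
$$\nu\ge-C\bar P.\tag{17}$$

Since $D\ge4$, all the frequencies used satisfy $|\xi|\ge n^{-2/5}$ for large $n$. Lemma 2 yields
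$$\int F\nu=\frac W{\sqrt n}\big(g(\tau)\Psi(y_0)+o(1)\big),\qquad\Psi(y)=\int_{-z_0}^{z_0}\Big(1-\frac{|z|}{z_0}\Big)\frac{e^{-\beta_0(\mathrm iz)^\ell}-1}{\mathrm iz}\,e^{-\mathrm izy}\,dz.$$
The function $\Psi$ is real, is not identically zero, and is $O(K(y))$. It is the Fourier transform of a continuous function that vanishes at $z=0$, because $\ell\ge2$. Hence $\int\Psi=0$, and we can choose $y_0$ with $\Psi(y_0)>0$.

For $H\in\mathcal H_k$ with $H\ge F$, orthogonality and (17) give
$$c\,\frac{w_n}{\sqrt n}\le\int F\nu=-\int(H-F)\nu\le C\,\mathbb E_{\bar P}[H-F].$$
Together with (16), this completes the proof of Theorem 2. ∎

## 4. Conclusion and future works.

**Conclusion.** The feature-based approach has an error that remains even when (2) is solved exactly. In Hoeffding's setting, for $T/\sqrt n\le t\le1/T$, the best relative error with $k+1$ features has order $t^{1-1/k}$. With two or more prescribed moments and deviations of order $1/\sqrt n$, no fixed number of features reaches the accuracy $n^{-1/2}$ of the Berry–Esseen theorem. Monomials have the optimal order in Hoeffding's setting, and in the higher-moment setting whenever $k\ge2m-1$.

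**Future works.** For $m\le k\le2m-2$, our lower bound for arbitrary features does not match the rate of monomials, and the best features remain unknown. It would also be useful to extend Theorem 2 to larger deviations. Finally, explicit dependence of the constants on $k$ would tell how many features a prescribed accuracy requires.

## Appendix A. Estimates for complex product measures.

### A.1. Proof for Lemma 1.

First let $h=0$. Then
$$q_\theta(x_i)=p_\kappa(x_i)\big(1+\mathrm iy_i+O(|\alpha|/n)\big),\qquad y_i=\frac{\sum_{j=1}^m\eta_j\psi_j(x_i)}{\sqrt n\,p_\kappa(x_i)}\in\mathbb R.$$
Since $|1+\mathrm iy|\le e^{y^2/2}$ and $|y_i|\le C|\eta|/\sqrt n$,
$$|Q_\theta|+|\partial_0Q_\theta|\le Ce^{C|\eta|^2}p_\kappa^{\otimes n}.\tag{18}$$
This constant does not depend on $\sigma$. We take $\sigma$ small enough that $e^{C|\eta|^2}$ times any polynomial is integrable against the Gaussian density $\varphi$ of $\eta$.

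The functions $Q_\theta$ and $\partial_jQ_\theta$ are polynomials in $\theta$. By Cauchy's theorem, averaging them with shift $h$ is the same as averaging them with shift zero against the weight $\varphi(\eta+\mathrm ihe_\ell)$, where $e_\ell$ is a coordinate vector. This weight has modulus $e^{h^2/(2\sigma^2)}\varphi(\eta)$.

With (18), this bounds $\langle Q\rangle$ and $\langle\partial_0Q\rangle$. For $1\le j\le m$, integrate by parts in $\eta_j$, which costs a factor $C(|\eta|+h)$. For $j>m$, integrate by parts in $\kappa_j$. The density of $\kappa$ and its gradient are bounded by a multiple of the uniform density on the cube. Since $(1+h)e^{h^2/(2\sigma^2)}\le Ce^{h^2/\sigma^2}$, the first claim follows.

For the second claim, let $\alpha=0$. For real $y$, we have $|1+\mathrm iy-e^{\mathrm iy+y^2/2}|\le C|y|^3e^{y^2/2}$. Telescoping gives
$$\Big|\prod_i(1+\mathrm iy_i)-\exp\Big(\sum_i(\mathrm iy_i+y_i^2/2)\Big)\Big|\le Cn^{-1/2}|\eta|^3e^{C|\eta|^2}.$$
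After averaging, this error contributes $O(n^{-1/2}e^{h^2/\sigma^2}\bar P)$. The integral of the exponential term against $\varphi(\eta+\mathrm ihe_\ell)$ is a positive multiple of
$$\int\exp\big(-\tfrac12\eta^\top\Omega\eta+\mathrm i\,\omega^\top\eta\big)\,d\eta,$$
where $\omega$ is a real vector and $\Omega$ is real and positive definite for small $\sigma$. This integral is positive, which proves the claim. ∎

### A.2. Proof for Lemma 2.

Write $\zeta=1+\mathrm iz$, $\omega=\xi\sqrt n$ and $\hat f=\int e^{\zeta x/\sqrt n}f(x)\,dx$. Consider
$$G(\zeta)=\int e^{\zeta S/\sqrt n}\langle\partial_\delta Q\rangle_{\alpha,h}\,dx=n\hat\delta\,\big\langle\hat q_\theta^{\,n-1}\big\rangle_{\alpha,h}.$$
We may assume that $\delta_0\ne0$.

**Pointwise limit.** We have $\hat\psi_0=1+O(|\zeta|/\sqrt n)$ and $|\hat\psi_j|\le C(|\zeta|/\sqrt n)^{\min\{j,d\}}$. The assumption on $\delta$ therefore gives
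$$\hat\delta=\delta_0\big(1+O(|\zeta|^d/|\omega|)\big).\tag{19}$$
Let $\sigma_\kappa^2\ge c$ be the variance of $p_\kappa$. For fixed $z$ and $\eta$,
$$\hat q_\theta=1+\frac1n\Big(\alpha+\mathrm i\eta_1\zeta+\frac{\sigma_\kappa^2\zeta^2}2+o(1)\Big).$$
The shift contributes only to the $o(1)$ term, since $\ell\ge2$ and $h\le\log n$. The limit of $\hat q_\theta^{\,n-1}$ has average $e^\alpha\,\mathbb E_\kappa e^{(\sigma_\kappa^2-\sigma^2)\zeta^2/2}$. For small $\sigma$, this equals $e^\alpha\int e^{\zeta y}g(y)\,dy$, where $g$ is a fixed mixture of centered Gaussian densities with variances bounded above and below.

**Domination.** Put $\vartheta=z/\sqrt n$ and $\vartheta_1=\min\{|\vartheta|,1\}$. The function $e^{x/\sqrt n}p_\kappa(x)$ has mass $1+O(1/n)$, is bounded below on $\mathcal X$, and is bounded in $C^1$. After normalization, its characteristic function therefore has modulus at most $\min\{1-c\vartheta_1^2,\ C/|\vartheta|\}$. It follows that
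$$|\hat p_\kappa|\le(1+C/n)(1+c\vartheta^2)^{-1/2}.$$
The vanishing moments of $\psi_j$ and one integration by parts give
$$|\hat\psi_j|\le C(n^{-1/2}+\vartheta_1)^{\min\{j,2\}}(1+\vartheta^2)^{-1/2}.$$
Hence
$$|\hat q_\theta|\le(1+c\vartheta^2)^{-1/2}\Big[1+\frac Cn+\frac{C|\eta|}{\sqrt n}\big(n^{-1/2}+\vartheta_1\big)+\frac{Ch}{\sqrt n}\big(n^{-1}+\vartheta_1^2\big)\Big].$$
For any fixed $c'>0$ and large $n$, the bracket is at most $1+c'\vartheta_1^2+C(1+|\eta|^2)/n$. Choose $c'$ with $1+c'\vartheta_1^2\le(1+c\vartheta^2)^{1/4}$. For large $n$, we obtain
$$|\hat q_\theta|^{n-1}\le Ce^{C|\eta|^2}(1+cz^2/n)^{-(n-1)/4}\le Ce^{C|\eta|^2}|\zeta|^{-d-4}.$$
These constants do not depend on $\sigma$, so the bound is integrable in $\eta$ for small $\sigma$. With (19), it gives $|G(\zeta)|\le C|n\delta_0||\zeta|^{-4}$.

**Inversion.** Under the complex measure $\langle\partial_\delta Q\rangle_{\alpha,h}\,dx$, the variable $S/\sqrt n$ has density $y\mapsto\frac1{2\pi}\int G(\zeta)e^{-\zeta y}dz$. The integral in Lemma 2 is therefore
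$$\frac1{2\pi}\int_{\mathbb R}\frac{G(\zeta)e^{-\zeta s/\sqrt n}}{\zeta-\mathrm i\omega}\,dz.$$
Both $|\zeta|$ and $|\zeta-\mathrm i\omega|$ are at least one, so $|\omega|\le2|\zeta||\zeta-\mathrm i\omega|$. This gives
$$\Big|\frac1{\zeta-\mathrm i\omega}-\frac{\mathrm i}\omega\Big|\le\frac{2|\zeta|^2}{\omega^2}.$$
Since $|\omega|\ge n^{1/10}$, dominated convergence proves the lemma, uniformly in the stated parameters. ∎

## Appendix B. Proof for Lemma 4.

Let $\chi$ be a smooth even function, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. The Fourier transform of $f(y)=e^{-\gamma y}\mathbf 1_{y\ge0}$ is $1/\zeta$. The function
$$f_0(y)=\frac1{2\pi}\int\frac{\chi(z)}\zeta e^{\mathrm izy}\,dz$$
is the convolution of $f$ with a fixed real integrable function, so it is bounded uniformly in $\gamma$. For $y\ne0$, the difference $f_0(y)-f(y)$ is the same integral, taken as an improper integral, with $\chi-1$ in place of $\chi$. Two integrations by parts bound it by $C/y^2$. Thus $|f_0-f|\le CK$.

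On the other hand,
$$\int_{-1}^1(1-|z|)^2e^{\mathrm izy}\,dz=\frac{4(y-\sin y)}{y^3}\asymp K(y).$$
Hence (11) holds for $L(z)=\chi(z)/(2\pi\zeta)+C_2(1-|z|)^2$, where $C_2$ is a large absolute constant.

For (12), extend $\zeta L(z)$ by zero outside $[-1,1]$. It is Lipschitz and its derivative has bounded variation, uniformly in $\gamma$. Since $R(0)=0$, Schwarz's lemma shows that $(e^{R(\zeta)}-1)/\zeta$ is holomorphic and bounded by $(e^{\|R\|}-1)/2$ on the disc. By Cauchy's estimates, its first two derivatives are $O(e^{\|R\|}-1)$ for $|\zeta|\le\sqrt2$. The difference in (12) is the real part of
$$e^{\gamma y}\int_{-1}^1\zeta L(z)\,\frac{e^{R(\zeta)}-1}\zeta\,e^{\mathrm izy}\,dz.$$
We bound this directly for $|y|\le1$, and integrate by parts twice for $|y|>1$. This gives (12). ∎

## References

Benjamini I, Gurel-Gurevich O, Peled R (2012) On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

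Bentkus V (2004) On Hoeffding's inequalities. *Ann. Probab.* 32.

Bertsimas D, Popescu I (2005) Optimal inequalities in probability theory: A convex optimization approach. *SIAM J. Optim.* 15.

Diakonikolas I, Gopalan P, Jaiswal R, Servedio R, Viola E (2010) Bounded independence fools halfspaces. *SIAM J. Comput.* 39.

Fan X, Grama I, Liu Q (2015) Sharp large deviation results for sums of independent random variables. *Sci. China Math.* 58.

Fukuyama K (1991) A mean central limit theorem for weakly multiplicative systems and its application to lacunary trigonometric series. *Probab. Theory Related Fields* 89.

Graham SW, Vaaler JD (1981) A class of extremal functions for the Fourier transform. *Trans. Amer. Math. Soc.* 265.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Lasserre JB (2008) A semidefinite programming approach to the generalized problem of moments. *Math. Program.* 112.

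McLeish DL (1974) Dependent central limit theorems and invariance principles. *Ann. Probab.* 2.

Moucer C, Taylor A, Bach F (2024) Constructive approaches to concentration inequalities with independent random variables. arXiv:2408.16480.

Paditz L, Šarachmetov Š (1988) A mean central limit theorem for multiplicative systems. *Math. Nachr.* 139.

Petrov VV (1975) *Sums of Independent Random Variables*. Springer.

Révész P (1965) Some remarks on strongly multiplicative systems. *Acta Math. Acad. Sci. Hungar.* 16.

Salem R, Zygmund A (1947) On lacunary trigonometric series. *Proc. Natl. Acad. Sci. USA* 33.

Talagrand M (1995) The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 31.

Wainwright MJ, Jordan MI (2008) Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.* 1.
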